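\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amsfonts}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Op}{\operatorname{Op}}
\newcommand{\val}{\operatorname{val}}

\title{Nearly Tight Bounds on Time and Depth for Inference of Decision Trees from Decision Rule Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given a system of decision rules, we want to find all rules realizable for an input while querying few attributes. Let $h$ be the minimum depth of a decision tree for this problem and $N$ be the size of the system. Durdymyradov and Moshkov showed how to simulate, in polynomial time, a tree whose depth is bounded by a cubic function of $h$. We obtain depth $h(h+1)/2$ in polynomial time and, for every fixed rational $\tau\in(0,1]$, depth $h^{1+\tau}$ in time $2^{O((\log N)^{1/\tau}\log\log N)}$. We also show that neither the exponent $2$ nor the exponent $1/\tau$ can be lowered, even for rules with only two attribute values, unless 3-SAT with $n$ clauses can be solved in time $2^{O(n^{1-\eta})}$ for some $\eta>0$.
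\end{abstract}

\section{Introduction\label{S1}}

Decision trees and decision rule systems are two basic interpretable models of classification. A tree yields a rule system immediately, with one rule per path \cite{Quinlan}. Passing from rules to a shallow tree is harder. Several lines of work bear on this question:

\begin{itemize}
\item Learning rules from data and then building a tree from these rules \cite{Imam}.
\item Comparing the depth of deterministic decision trees with certificate complexity \cite{Blum,Buhrman}.
\item Evaluating several formulas on a common input \cite{DHK,Drucker} and, more generally, adaptive covering problems \cite{Golovin,Guillory}.
\end{itemize}

We work in the setting of Durdymyradov and Moshkov \cite{DM1,DM2,DM3}. We are given a system $S$ of rules
\[
(a_{i_1}=\delta_1)\wedge\cdots\wedge(a_{i_l}=\delta_l)\rightarrow\sigma .
\]
The problem $EAR(S)$ is to find, by querying attributes, all rules whose left-hand sides hold for an unknown input. Attributes may take values that occur in no rule. Let $h$ be the minimum depth of a decision tree for this problem, $d(S)$ the maximum length of a rule, $k(S)$ the maximum number of values of one attribute in $S$, and $N$ the size of $S$.

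A whole tree may have superpolynomial size \cite{DM2}, so one asks for an algorithm that follows a single path of it. The greedy polynomial time algorithm of \cite{DM3} describes a tree of depth at most
\[
h^3\ln(k(S)+1)+h .
\]
The algorithm of \cite{DM2} has a slightly better bound, which is also cubic. These studies were continued in the book \cite{Book} and in the experimental paper \cite{DM4}.

Two better estimates follow from general methods, and they are the proper point of comparison. The classical certificate argument \cite{Blum,Buhrman} adapts to give depth $d(S)h$. Adaptive submodular covering \cite{Golovin,Guillory} gives depth $O(h\log N)$. Analogues of both for expected cost appear in \cite{DHK}. Neither estimate is subquadratic in $h$, since $d(S)$ and $\log N$ can both be of order $h$.

This paper contains three results.

\begin{itemize}
\item A polynomial time algorithm describes a tree of depth at most $h(h+1)/2$, for any $k(S)$ (Theorem \ref{T1}). This is a short refinement of the certificate argument.

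\item For any fixed rational $\tau,\varepsilon\in(0,1]$, depth $\max\{h,\varepsilon h^{1+\tau}\}$ is attained in quasi-polynomial time $2^{O((\log N)^{1/\tau}\log\log N)}$ (Theorem \ref{T2}).

\item If depth $O(h^{1+\tau})$ is attained in time $2^{O((\log N)^{\nu})}$, where $\nu\geq1$ and $\tau\nu<1$, then 3-SAT with $n$ clauses can be solved in time $2^{n^{\tau\nu}(\log n)^{O(1)}}$ (Theorem \ref{T3}). For polynomial time, a variant of this statement applies already to depth $h^2/(\log h)^{O(1)}$.
\end{itemize}

The last two results are the main contribution. Unless 3-SAT can be solved in time $2^{O(n^{1-\eta})}$ for some $\eta>0$, the exponents in Theorems \ref{T1} and \ref{T2} are the best possible. We know of no such algorithm for 3-SAT. We do not assume the stronger Exponential Time Hypothesis, a refutation of which has been announced \cite{OpenAI}.

Trade-offs between time and accuracy are known for the set cover problem \cite{CHK,CKW}, and the complexity of computing the depth for a function given by a circuit or a truth table is studied in \cite{Loff}. Our second algorithm searches among frequent attributes only. Similar restrictions were used for maximum coverage \cite{Skowron} and, with influence in place of frequency, for learning decision trees \cite{Blanc}. Our reduction combines Dinur's PCP theorem \cite{Dinur} with three known ideas: commitment to a proof by a hash tree \cite{Kilian,Merkle}, the pointer function of G\"o\"os, Pitassi and Watson \cite{GPW}, and cheat sheets \cite{ABK}. Drucker \cite{Drucker} earlier used unambiguous certificates to embed covering problems into the evaluation of several functions.

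Section \ref{S2} fixes the terminology, and Section \ref{S3} collects auxiliary statements. The algorithms are presented in Section \ref{S4} and the lower bounds in Section \ref{S5}. Section \ref{S6} concludes the paper.

\section{Main Definitions and Notation\label{S2}}

We use the model of \cite{DM3}, expressed in terms of the information collected by queries. The symbol $\log$ denotes the binary logarithm.

\subsection{Decision Rule Systems}

A \emph{decision rule} $r$ has the form displayed in Section \ref{S1}, with distinct attributes and nonnegative integers $\delta_1,\ldots,\delta_l,\sigma$. Its \emph{length} is $l$. We write $A(r)$ for the set of its attributes and $K(r)$ for the set of equations in its left-hand side.

A \emph{decision rule system} $S$ is a nonempty finite set of rules. Put $A(S)=\bigcup_{r\in S}A(r)$. We always assume that $A(S)\neq\emptyset$, since otherwise no queries are needed. For $a\in A(S)$, let $V_S(a)$ be the set of values of $a$ that occur in $S$, and let $EV_S(a)=V_S(a)\cup\{\ast\}$. Every value outside $V_S(a)$ is identified with $\ast$. Thus $d(S)=\max_r|A(r)|$ and $k(S)=\max_a|V_S(a)|$.

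A \emph{tuple} assigns a value from $EV_S(a)$ to each $a\in A(S)$. A rule $r$ is \emph{realizable} for a tuple if the tuple satisfies $K(r)$. The problem $EAR(S)$ (Extended All Rules) asks for the set of realizable rules.

Let $N$ be the length of a standard binary description of $S$, and let $L=\lceil\log N\rceil$. We assume that $N\geq4$ and $N\geq|S|+\sum_{r\in S}|A(r)|$.

\subsection{Decision Trees}

A \emph{state} $\alpha$ is a set of equations $a=\delta$, where $a\in A(S)$ and $\delta\in EV_S(a)$, with at most one equation for each attribute. Its set of attributes is $A(\alpha)$. In the state $\alpha$, a rule $r$ is
\begin{itemize}
\item \emph{confirmed} if $K(r)\subseteq\alpha$;
\item \emph{refuted} if $K(r)$ and $\alpha$ give different values to some attribute;
\item \emph{open} otherwise.
\end{itemize}
Let $\Op(\alpha)$ be the set of open rules. It can only shrink when $\alpha$ is extended. Every open rule has an attribute outside $A(\alpha)$.

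In a \emph{decision tree} over $S$, each nonterminal node queries an attribute $a\in A(S)$ and has one outgoing edge for each element of $EV_S(a)$. A tree $\Gamma$ \emph{solves} $EAR(S)$ if, for every tuple, the answers along the corresponding path leave no open rule, and the terminal node is labeled with the set of confirmed rules. The \emph{depth} $h(\Gamma)$ is the largest number of queries on a path. The minimum depth of a tree solving $EAR(S)$ is denoted by $h_{EAR}(S)$, or simply by $h$.

We describe trees as query strategies. Let $h(\alpha)$ be the least worst-case number of further queries needed to reach, from $\alpha$, a state without open rules. Then $h(\emptyset)=h$. Also $h(\alpha)\leq h$, because queries with known answers can be skipped.

A deterministic algorithm \emph{describes} a tree $\Gamma$, depending only on $S$, if, given $S$ and query access to a tuple, it makes the same queries and returns the same result as $\Gamma$. One may instead give the algorithm the whole tuple and ask it to print the path in $\Gamma$. The two conventions agree up to a factor polynomial in $N$ in the running time: to find the next query, fill the unknown positions with $\ast$ and print the path.

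\section{Auxiliary Statements\label{S3}}

We first show that reading one open rule lowers the remaining depth.

\begin{lemma}\label{L1}
Let $r\in\Op(\alpha)$ and $B=A(r)\setminus A(\alpha)$. Then $1\leq|B|\leq h(\alpha)$. Moreover, $h(\beta)\leq h(\alpha)-1$ for each state $\beta\supseteq\alpha$ with $B\subseteq A(\beta)$. In particular, $d(S)\leq h$.
\end{lemma}

\begin{proof}
The set $B$ is nonempty since $r$ is open. Fix an optimal strategy from $\alpha$. On a tuple extending $\alpha\cup K(r)$, it must confirm $r$, so it queries all of $B$. Hence $|B|\leq h(\alpha)$. For $\alpha=\emptyset$ and a longest rule, this gives $d(S)\leq h$.

On every tuple extending $\alpha$, the strategy queries at least one attribute of $B$, as otherwise $r$ stays open. Starting from $\beta$, we can follow the same strategy and skip this query.
\end{proof}

The next lemma finds a strategy that disposes of most open rules. Its exponential factor depends neither on the number of attributes nor on $k(S)$.

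\begin{lemma}\label{L2}
There is a procedure that receives $S$, a state $\alpha$ with $\mu=|\Op(\alpha)|>0$, and integers $g,\rho$ with $d(S)\leq g\leq N$ and $1\leq\rho\leq N$, and has the following properties. It makes no queries and runs in time $(4g^2\rho)^gN^{O(1)}$. It either fails or returns a strategy that, starting from $\alpha$, makes at most $g$ queries and always leaves at most $\mu/\rho$ open rules. It does not fail if $g\geq h$.
\end{lemma}

\begin{proof}
Put $\theta=\mu/(2g\rho)$. Call an attribute $a\notin A(\alpha)$, or an equation $a=\delta$ with $a\notin A(\alpha)$, \emph{frequent} if it occurs in at least $\theta$ rules of $\Op(\alpha)$. These rules have total length at most $g\mu$. So there are at most $g\mu/\theta=2g^2\rho$ frequent attributes and at most $2g^2\rho$ frequent equations. Call an equation \emph{admissible} if it is frequent or has the form $a=\ast$ with $a$ frequent. There are at most $4g^2\rho$ admissible equations.

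Consider a restricted game starting from $\alpha$, in which only frequent attributes may be queried and every answer must form an admissible equation. A strategy in this game is \emph{successful} if it makes at most $g$ queries and always stops with at most $g\theta$ open rules. There are at most $2(4g^2\rho)^g$ sequences of at most $g$ admissible equations. Backward induction over these sequences finds a successful strategy, if one exists, within the stated time. If none exists, the procedure fails.

We run a successful strategy on an arbitrary tuple extending $\alpha$ as follows: whenever the true answer is not admissible, we pass $\ast$ to the strategy instead. Let $\beta$ be the true final state and $\beta'$ the final state seen by the strategy. Consider $r\in\Op(\beta)\setminus\Op(\beta')$. This rule belongs to $\Op(\alpha)$ and has an attribute outside $A(\beta)=A(\beta')$. Hence it is refuted in $\beta'$, necessarily by an equation $a=\ast$ that replaced a true answer $a=\delta$. Since $r$ is not refuted in $\beta$, it contains the equation $a=\delta$, which is not frequent. Each query accounts for fewer than $\theta$ such rules. Therefore
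\[
|\Op(\beta)|\leq|\Op(\beta')|+g\theta\leq2g\theta=\mu/\rho .
\]

Finally, let $g\geq h$. Take an optimal strategy from $\alpha$ that never queries a known attribute. Use it in the restricted game, supplying the fictitious answer $\ast$, without a query, whenever it asks for an attribute that is not frequent. The actual and fictitious answers together leave no open rule. So each rule left open by the actual answers contains one of the at most $g$ skipped attributes. There are at most $g\theta$ such rules, and the strategy is successful.
\end{proof}

For the lower bounds, we need the PCP theorem with nearly linear size \cite{Dinur}, combined with the standard linear size reduction to formulas with bounded occurrences \cite{PY}. A 3-CNF has between one and three literals in each clause.

\begin{lemma}\label{L3}
(follows from \cite{Dinur,PY}) There are positive integers $D,\kappa$, a rational $\gamma\in(0,1)$, and a deterministic polynomial time algorithm that, for all sufficiently large $n$, transforms a 3-CNF $\varphi$ with $n$ clauses into a 3-CNF $\psi$ with $m$ clauses such that:
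\begin{itemize}
\item $n\leq m\leq n(\log n)^\kappa$, and each variable occurs in at most $D$ clauses of $\psi$;
\item if $\varphi$ is satisfiable, then so is $\psi$;
\item otherwise, every assignment falsifies at least $\gamma m$ clauses of $\psi$.
\end{itemize}
\end{lemma}

The condition $m\geq n$ is obtained by taking disjoint copies of the formula if necessary.

\section{Algorithms\label{S4}}

We present a polynomial time algorithm $\mathcal A_{rule}$, an auxiliary algorithm $\mathcal A_{gain}$, and a quasi-polynomial time algorithm $\mathcal A_{\tau,\varepsilon}$. Each maintains the current state $\alpha$, stops when $\Op(\alpha)=\emptyset$, and returns the confirmed rules.

\subsection{Polynomial Time Algorithm $\mathcal A_{rule}$}

\noindent\emph{Algorithm} $\mathcal A_{rule}$\medskip

\noindent Start with $\alpha=\emptyset$. In each round, take the first open rule and query all of its unknown attributes. The round is completed even if the rule becomes refuted during it.

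\begin{theorem}\label{T1}
The algorithm $\mathcal A_{rule}$ runs in polynomial time and describes a decision tree $\Gamma$ solving $EAR(S)$ such that, with $h=h_{EAR}(S)$ and $d=d(S)$,
\[
h(\Gamma)\leq dh-\frac{d(d-1)}2\leq\frac{h(h+1)}2 .
\]
\end{theorem}

\begin{proof}
One pass through the rules implements the algorithm. By Lemma \ref{L1}, at the start of round $i$ we have $1\leq h(\alpha)\leq h-i+1$, and this round makes at most $\min\{d,h-i+1\}$ queries. Hence $h(\Gamma)\leq\sum_{j=1}^h\min\{d,j\}$. Since $d\leq h$, this sum equals $dh-d(d-1)/2$. It is also at most $\sum_{j=1}^hj$.
\end{proof}

\subsection{Auxiliary Algorithm $\mathcal A_{gain}$}

This algorithm is an instance of the known greedy method for adaptive submodular covering \cite{Golovin,Guillory}. We include its analysis for completeness. Put
\[
\Phi(\alpha)=\sum_{r\in\Op(\alpha)}|A(r)\setminus A(\alpha)|.
\]
The \emph{gain} of an attribute $a\in A(S)\setminus A(\alpha)$ is the minimum of $\Phi(\alpha)-\Phi(\alpha\cup\{a=\delta\})$ over $\delta\in EV_S(a)$.\medskip

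\noindent\emph{Algorithm} $\mathcal A_{gain}$\medskip

\noindent At each step, query the first attribute with the largest gain.

\begin{lemma}\label{L4}
Started from any state, the algorithm $\mathcal A_{gain}$ runs in polynomial time and makes at most $hL$ queries.
\end{lemma}

\begin{proof}
For each $a\notin A(\alpha)$, choose a value $\delta_a$ attaining the minimum in the definition of gain. These values extend $\alpha$ to a tuple. On this tuple, an optimal strategy from $\alpha$ queries a set $B$ of at most $h$ new attributes.

Let an open rule contribute $u$ to $\Phi(\alpha)$. If the strategy refutes this rule, then one of the equations $a=\delta_a$, $a\in B$, alone lowers its contribution by $u$. If the strategy confirms it, then $u$ of these equations each lower its contribution by one. Contributions never increase, so the gains of the attributes in $B$ sum to at least $\Phi(\alpha)$.

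Thus every step multiplies $\Phi$ by at most $1-1/h$. After $hL$ steps, we would have $\Phi\leq Ne^{-L}<1$, which means that no rule is open. All gains are computable in polynomial time.
\end{proof}

\subsection{Quasi-Polynomial Time Algorithm $\mathcal A_{\tau,\varepsilon}$}

Fix rational numbers $\tau,\varepsilon\in(0,1]$. For a positive integer $g$, put
\[
p(g)=\max\{1,\lfloor\varepsilon g^\tau/2\rfloor\},\qquad
\rho(g)=\lfloor|S|^{1/p(g)}\rfloor+1 .
\]
The function $p$ is nondecreasing, and $\rho$ is nonincreasing. Moreover, $\rho(g)^{p(g)}>|S|$ and $\rho(g)\leq\min\{N,2N^{1/p(g)}\}$.\medskip

\noindent\emph{Algorithm} $\mathcal A_{\tau,\varepsilon}$\medskip

\noindent Start with $\alpha=\emptyset$ and $g=d(S)$. While there are open rules, repeat the following steps.
\begin{enumerate}
\item If $p(g)\geq L$, finish the work using $\mathcal A_{gain}$.
\item Otherwise, call the procedure of Lemma \ref{L2} with $\alpha$, $g$, and $\rho(g)$. If it fails, increase $g$ by one. If it returns a strategy, execute this strategy and add the true answers to $\alpha$. We call such an execution a \emph{round}.
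\end{enumerate}

\begin{theorem}\label{T2}
The algorithm $\mathcal A_{\tau,\varepsilon}$ runs in time $2^{O(L^{1/\tau}\log L)}$ and describes a decision tree $\Gamma$ solving $EAR(S)$ such that
\[
h(\Gamma)\leq\max\{h_{EAR}(S),\ \varepsilon\,h_{EAR}(S)^{1+\tau}\}.
\]
\end{theorem}

\begin{proof}
Initially $g=d(S)\leq h$, and the procedure does not fail when $g=h$. Hence $g\leq h\leq N$ throughout the work. Each round makes at most $h$ queries and divides the number of open rules by at least $\rho(g)\geq\rho(h)$. Since $\rho(h)^{p(h)}>|S|$, there are at most $p(h)$ rounds.

If $\mathcal A_{gain}$ is not called, the number of queries is at most $hp(h)\leq\max\{h,\varepsilon h^{1+\tau}/2\}$. If it is called, then $p(h)\geq p(g)\geq L\geq2$, and so $p(h)\leq\varepsilon h^\tau/2$. By Lemma \ref{L4}, the number of queries is then at most
\[
hp(h)+hL\leq2hp(h)\leq\varepsilon h^{1+\tau}.
\]

The procedure is called at most $h+p(h)\leq2N$ times. In each call, $\varepsilon g^\tau/2<p(g)+1\leq L$, so $g=O(L^{1/\tau})$. Also $p(g)\geq\varepsilon g^\tau/4$. Consequently,
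\begin{align*}
\log\bigl((4g^2\rho(g))^g\bigr)&\leq g\log(8g^2)+gL/p(g)\\
&\leq g\log(8g^2)+(4/\varepsilon)g^{1-\tau}L=O(L^{1/\tau}\log L).
\end{align*}
The number of calls, the remaining factor in Lemma \ref{L2}, and all other work are bounded by $N^{O(1)}=2^{O(L)}$.
\end{proof}

For example, depth $\max\{h,\varepsilon h^2\}$ is attained in time $N^{O(\log\log N)}$, and depth $h^{3/2}$ in time $N^{O(\log N\log\log N)}$.

\section{Lower Bounds\label{S5}}

We now transform a formula into a rule system. If the formula is satisfiable, the system has a shallow tree. Otherwise, an efficiently computable adversary forces many queries.

\subsection{Construction of a Decision Rule System}

Let $\varphi$ and $\psi$ be as in Lemma \ref{L3}, and let $M=2^\lambda$ satisfy $3m\leq M<6m$. After adding unused variables, we identify the variables of $\psi$ with the words $u\in\{0,1\}^\lambda$. The construction has a parameter $t$, a power of two with $2\leq t\leq M$. Put
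\[
\ell=\lceil12D/\gamma\rceil t,\qquad s=\lceil2/\gamma\rceil\lceil\log\ell\rceil .
\]
Then $\ell=O(t)$ and $s=O(\lambda)$. We assume that $n$ is large enough to ensure $\ell\leq M^2$. The hidden constants in the construction are absolute.

\medskip\noindent\emph{The network.} Its vertices are the pairs $(j,u)$ with $0\leq j\leq\lambda$ and $u\in\{0,1\}^\lambda$. For $j\geq1$, the \emph{left} and \emph{right children} of $(j,u)$ are the vertices $(j-1,u')$, where $u'$ is obtained by setting the $j$th bit of $u$ to $0$ and to $1$, respectively. There is exactly one descending path from $(\lambda,z)$ to $(0,u)$. Its vertex at level $j$ is
\[
(j,\ z_1\ldots z_ju_{j+1}\ldots u_\lambda).
\]
In particular, for independent uniformly random $z$ and $u$, each fixed vertex lies on this path with probability $1/M$.

\medskip\noindent\emph{Blocks and lists.} A \emph{block} is a binary word of length $4\lambda$. We regard its left and right halves as numbers from $\{0,\ldots,M^2-1\}$. A \emph{list} $\Lambda$ is a possibly empty sequence of distinct blocks, with positions numbered from $0$.

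The \emph{boundary} $\partial\Lambda$ consists of all binary words $y$ of length at most $4\lambda$ such that $y$ is not a prefix of a block in $\Lambda$, but every proper prefix of $y$ is. The boundary of the empty list consists of the empty word. Every block outside $\Lambda$ has a prefix in $\partial\Lambda$. A nonempty word in $\partial\Lambda$ is obtained by changing the last bit of a nonempty prefix of a block in $\Lambda$. Hence $|\partial\Lambda|\leq4\lambda|\Lambda|+1$.

Fix $z$, and suppose that each vertex $v$ on the path from $(\lambda,z)$ to $(0,u)$ carries a list $\Lambda_v$. For $x\in\Lambda_{(\lambda,z)}$, we define a bit $\val(x,u)$ by descending this path, starting with the block $x$. When moving to a left (right) child $v$, we replace the current block with the block of $\Lambda_v$ whose position is the left (right) half of the current block. Then $\val(x,u)$ is the first bit of the final block. If some required position does not exist, we put $\val(x,u)=0$.

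\medskip\noindent\emph{Obstructions.} An \emph{obstruction} is a triple $W=(z,\mathcal C,(\Lambda_v)_{v\in U})$ with the following properties:
\begin{itemize}
\item $z\in\{0,1\}^\lambda$, and $\mathcal C$ is a sequence of $s$ clauses of $\psi$, possibly with repetitions;
\item $U$ is the set of vertices on the paths from $(\lambda,z)$ to $(0,u)$, where $u$ ranges over the variables of $\mathcal C$;
\item each $\Lambda_v$ is a list of at most $\ell$ blocks;
\item for every $x\in\Lambda_{(\lambda,z)}$, the values $\val(x,u)$ falsify some clause of $\mathcal C$.
\end{itemize}
Obstructions exist for every $\psi$, since the lists may be empty. We have $|U|\leq3s(\lambda+1)=O(\lambda^2)$. The number of triples with the first three properties is at most
\[
Mm^s(2^{4\lambda}+1)^{3s(\lambda+1)\ell}=2^{O(t\lambda^3)},
\]
and the last property can be checked in time polynomial in $M$. So, in time $2^{O(t\lambda^3)}$, we can enumerate the obstructions and give them distinct binary codes of a common length $w=O(t\lambda^3)$.

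\medskip\noindent\emph{Attributes.} Take $M/t$ tables, each having $t$ columns of $t$ cells. Number all cells by $0,\ldots,tM-1$. We use the following attributes:
\begin{itemize}
\item $P[v,y]$ for each vertex $v$ and binary word $y$ of length at most $4\lambda$;
\item $Q[v,x]$ for each vertex $v$ and block $x$;
\item for each cell $c$, the attributes $T[c]$, $E[c,1],\ldots,E[c,w]$, and $F[c,j]$, where $j$ ranges over the other columns of the table containing $c$. We call them the \emph{attributes of $c$}.
\end{itemize}

\noindent\emph{Rules.} Let $W=(z,\mathcal C,(\Lambda_v)_{v\in U})$ be an obstruction and $c$ be a cell. Let $f$ select a cell $f(j)$ in each other column $j$ of the table containing $c$. The rule $r(W,c,f)$ has decision $0$ and the following equations:
\begin{enumerate}
\item[(R1)] $Q[v,x]=i$ whenever $v\in U$ and $x$ has position $i$ in $\Lambda_v$;
\item[(R2)] $P[v,y]=c$ whenever $v\in U$ and $y\in\partial\Lambda_v$;
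\item[(R3)] $T[c]=2$, and $T[c']=1$ for all other cells $c'$ in the column of $c$;
\item[(R4)] $F[c,j]=f(j)$ and $T[f(j)]=0$ for each other column $j$ of the table;
\item[(R5)] $E[c,i]$ equals the $i$th bit of the code of $W$, for $i=1,\ldots,w$.
\end{enumerate}
We call it a \emph{rule of the cell $c$}. Let $S^0$ be the system of all these rules. Each rule has length $O(t\lambda^3)$, and all values in it are less than $M^2$. There are $tM\cdot t^{t-1}$ pairs $(c,f)$, so $S^0$ can be constructed in time $2^{O(t\lambda^3)}$.

Finally, replace every attribute by $2\lambda$ new attributes, and every equation by the $2\lambda$ equations that specify the binary digits of its value. Denote the resulting system by $S(\psi,t)$. It satisfies $k(S(\psi,t))\leq2$, and its size and construction time are $2^{O(t\lambda^3)}$.

\subsection{Bounds on Depth for the Constructed System}

\begin{lemma}\label{L5}
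If $\varphi$ is satisfiable, then $h_{EAR}(S(\psi,t))=O(M\lambda^4)$.
\end{lemma}

\begin{proof}
Let $\pi$ be an assignment satisfying $\psi$. We give a strategy for $S^0$ consisting of three stages. An attribute that occurs in no rule is treated as having the value $\ast$, without a query.

\emph{First stage.} Process the vertices in order of increasing level. For each vertex $v$, define a block $x_v$ and a number $i_v$ as follows. If $v=(0,u)$, then $x_v$ is the bit $\pi(u)$ followed by zeros. Otherwise, the left and right halves of $x_v$ are $i_{v'}$ and $i_{v''}$, where $v'$ and $v''$ are the left and right children of $v$. Query $P[v,y]$ for all prefixes $y$ of $x_v$, including the empty word and $x_v$ itself. Then query $Q[v,x_v]$. Let $i_v$ be the answer, or $0$ if the answer is $\ast$.

This stage makes $O(M\lambda^2)$ queries. Let $X$ be the set of cells received as values of the attributes $P[v,y]$. Then $|X|=O(M\lambda^2)$.

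We claim that all rules of cells outside $X$ are now refuted. Suppose that $c\notin X$ and $r(W,c,f)$ is not refuted, where $W=(z,\mathcal C,(\Lambda_v)_{v\in U})$. Let $v\in U$. If $x_v\notin\Lambda_v$, then some prefix $y$ of $x_v$ belongs to $\partial\Lambda_v$. The attribute $P[v,y]$ was queried and its value was not $c$, so (R2) is violated. Thus $x_v\in\Lambda_v$. By (R1), the number $i_v$ is the position of $x_v$ in $\Lambda_v$.

It follows that, for each variable $u$ of $\mathcal C$, the descent defining $\val(x_{(\lambda,z)},u)$ visits the block $x_v$ at each vertex $v$ of its path. Hence $\val(x_{(\lambda,z)},u)=\pi(u)$. Since $W$ is an obstruction, $\pi$ falsifies a clause of $\mathcal C$. This contradiction proves the claim.

\emph{Second stage.} While $X$ contains distinct cells $c,c'$ from the same table, we refute all rules of one of them and remove this cell from $X$.

If $c$ and $c'$ are in the same column, query $T[c]$. By (R3), the answer $2$ refutes all rules of $c'$, and any other answer refutes all rules of $c$.

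Otherwise, let $j$ be the column of $c'$, and query $F[c,j]$. If the answer is not a cell of the column $j$, all rules of $c$ are refuted. If it is a cell $c''$ of this column, query $T[c'']$. The answer $0$ refutes all rules of $c'$, by (R3). After any other answer, all rules of $c$ are refuted by (R4), since each of them requires either a different value of $F[c,j]$ or $T[c'']=0$.

Each removal costs at most two queries, so this stage makes $O(M\lambda^2)$ queries. At most $M/t$ cells remain in $X$.

\emph{Third stage.} For each remaining cell $c$, query all attributes $F[c,j]$ and $E[c,i]$. By (R4) and (R5), at most one rule of $c$ is then not refuted. If there is such a rule, query all its attributes. This stage makes $(M/t)\cdot O(t\lambda^3)=O(M\lambda^3)$ queries and leaves no open rule.

Thus $h_{EAR}(S^0)=O(M\lambda^3)$. For $S(\psi,t)$, we simulate each query by reading the corresponding $2\lambda$ digits. We interpret them as $\ast$ unless they encode a value of this attribute that occurs in $S^0$. If a rule of $S^0$ is confirmed or refuted by the interpreted answers, then so is its binary version by the digits read. The resulting depth is $O(M\lambda^4)$.
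\end{proof}

\begin{lemma}\label{L6}
There is a deterministic adversary that, given $\psi$ and $t$, consistently answers any sequence of fewer than $tM$ queries to attributes of $S(\psi,t)$ in total time $2^{O(t\lambda^3)}$. If $\varphi$ is unsatisfiable, its answers always leave an open rule.
\end{lemma}

\begin{proof}
We first consider $S^0$. The adversary keeps a list $\Lambda_v$, initially empty, at every vertex. It also gives statuses to cells. Initially no cell has a status.
\begin{itemize}
\item On a query $Q[v,x]$, it appends $x$ to $\Lambda_v$ if $x$ is absent, and returns the position of $x$.
\item On a query $P[v,y]$, it pads $y$ with zeros to a block, appends this block to $\Lambda_v$ if it is absent, and returns $\ast$.
\item When an attribute of a cell $c$ without a status is queried, $c$ receives the status $0$ if all other cells of its column already have statuses, and the status $1$ otherwise. The answer to $T[c]$ is the status of $c$. The answers to $F[c,j]$ and $E[c,i]$ are $\ast$.
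\end{itemize}
Positions and statuses never change, so the answers are consistent.

Let $\varphi$ be unsatisfiable, and suppose that fewer than $tM$ queries have been made. Call a vertex $v$ \emph{heavy} if $|\Lambda_v|>\ell$. Each query adds at most one block, so the number of heavy vertices is less than
\[
\frac{tM}{\ell}\leq\frac{\gamma M}{12D}<\frac{\gamma m}{2D}.
\]
Each vertex lies on a random path with probability $1/M$. By averaging, there is a word $z$ such that the path from $(\lambda,z)$ to $(0,u)$ contains a heavy vertex for fewer than $\gamma m/(2D)$ of the $M$ variables $u$. Fix this $z$, and call a clause \emph{light} if it contains none of these variables. Fewer than $\gamma m/2$ clauses are not light. In particular, a light clause exists, and so $(\lambda,z)$ is not heavy.

For each $x\in\Lambda_{(\lambda,z)}$, the lists of the adversary define an assignment $u\mapsto\val(x,u)$ to all variables. By Lemma \ref{L3}, it falsifies at least $\gamma m$ clauses, and hence at least $\gamma m/2$ light clauses. Choose $s$ light clauses independently and uniformly. The probability that one of these at most $\ell$ assignments satisfies all chosen clauses is at most
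\[
\ell(1-\gamma/2)^s\leq\ell e^{-\log\ell}<1 .
\]
So there is a sequence $\mathcal C$ of $s$ light clauses such that each of these assignments falsifies a clause of $\mathcal C$. The corresponding set $U$ contains no heavy vertex. Therefore $W=(z,\mathcal C,(\Lambda_v)_{v\in U})$ is an obstruction.

There are $tM$ cells, so some cell $c$ has no status. Every other cell of its column has the status $1$ or no status. In each other column $j$ of its table, choose a cell $f(j)$ that has the status $0$ or no status. Such a cell exists, because the last cell of a column to receive a status receives $0$.

We check that $r(W,c,f)$ is open. The answers agree with (R1). No attribute in (R2) has been queried, since after a query $P[v,y]$ the word $y$ is a prefix of a block in $\Lambda_v$. No attribute of $c$ has been queried, and the statuses of the other cells agree with (R3) and (R4). Hence the rule is not refuted. It is not confirmed, since $T[c]$ is unknown.

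For $S(\psi,t)$, the adversary answers a query to a digit by obtaining the value of the original attribute as above. It returns the required digit, or $\ast$ if the value is $\ast$. All numerical values are less than $M^2$, so the digits are defined. Fewer than $tM$ queries to digits involve fewer than $tM$ original attributes. The binary version of the rule found above agrees with all answers, and no digit of $T[c]$ is known. So this rule is open. As usual, a value that occurs in no rule is reported as $\ast$, which has the same effect on every rule.

The adversary only constructs the system and maintains the lists and statuses, which gives the time bound.
\end{proof}

\subsection{Consequences for Algorithms}

\begin{theorem}\label{T3}
Let $\mathcal A$ be a deterministic algorithm that, for every system $S$ with $k(S)\leq2$, describes a decision tree $\Gamma$ solving $EAR(S)$. Let $h=h_{EAR}(S)$.
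\begin{enumerate}
\item[(a)] Let $\tau>0$ and $\nu\geq1$ be rational numbers with $\tau\nu<1$. If $\mathcal A$ runs in time $2^{O(L^\nu)}$ and $h(\Gamma)=O(h^{1+\tau})$, then 3-SAT with $n$ clauses can be solved deterministically in time $2^{n^{\tau\nu}(\log n)^{O(1)}}$.
\item[(b)] Let $q$ be a positive integer and $\kappa$ be the constant from Lemma \ref{L3}. If $\mathcal A$ runs in polynomial time and $h(\Gamma)=O\bigl(h^2/(\log(h+1))^{q+\kappa+12}\bigr)$, then 3-SAT with $n$ clauses can be solved deterministically in time $2^{O(n/(\log n)^q)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
It is enough to consider formulas $\varphi$ with sufficiently many clauses $n$. Construct $\psi$ and $S(\psi,t)$, with $t$ specified below. Note that $n\leq M\leq6n(\log n)^\kappa$ and $\lambda=\Theta(\log n)$. Run $\mathcal A$ on $S(\psi,t)$ against the adversary of Lemma \ref{L6}. If $\mathcal A$ stops after fewer than $tM$ queries, declare $\varphi$ satisfiable. If it attempts query number $tM$, declare $\varphi$ unsatisfiable.

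The answers of the adversary extend to a tuple, so the guarantees for $\mathcal A$ apply to this run. If $\varphi$ is unsatisfiable, then, by Lemma \ref{L6}, the algorithm cannot stop after fewer than $tM$ queries. It remains to choose $t$ so that $h(\Gamma)<tM$ for satisfiable $\varphi$, and to estimate the time. For the constructed system, $L=O(t\lambda^3)$.

(a) Let $t$ be the least power of two with $t\geq M^\tau\lambda^9$. Since $\tau<1$, we have $2\leq t\leq M$ for large $n$. If $\varphi$ is satisfiable, Lemma \ref{L5} gives
\[
h(\Gamma)=O\bigl((M\lambda^4)^{1+\tau}\bigr)=O(M^{1+\tau}\lambda^8).
\]
For large $n$, this is less than $M^{1+\tau}\lambda^9\leq tM$. Since $\nu\geq1$, the total time is $2^{O((t\lambda^3)^\nu)}=2^{n^{\tau\nu}(\log n)^{O(1)}}$.

(b) Let $t$ be the greatest power of two with $t\leq M/\lambda^{q+\kappa+3}$. Again $2\leq t\leq M$ for large $n$. The function $x^2/(\log(x+1))^{q+\kappa+12}$ is eventually increasing and unbounded. So, if $\varphi$ is satisfiable, Lemma \ref{L5} gives
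\[
h(\Gamma)=O\bigl(M^2\lambda^8/\lambda^{q+\kappa+12}\bigr)=O\bigl(M^2/\lambda^{q+\kappa+4}\bigr).
\]
For large $n$, this is less than $M^2/(2\lambda^{q+\kappa+3})<tM$. The total time is $2^{O(t\lambda^3)}=2^{O(M/\lambda^{q+\kappa})}=2^{O(n/(\log n)^q)}$.
\end{proof}

Assume that 3-SAT cannot be solved in time $2^{O(n^{1-\eta})}$ for any $\eta>0$. Then part (a) with $\nu=1$ shows that the exponent $2$ in Theorem \ref{T1} is optimal among all deterministic polynomial time algorithms. Since $k(S)\leq2$ in the reduction, allowing a factor that depends on $k(S)$ does not help. For $\tau<1$, part (a) with $1\leq\nu<1/\tau$ shows that the exponent $1/\tau$ in Theorem \ref{T2} is optimal as well.

\section{Conclusions\label{S6}}

For the problem $EAR(S)$, we replaced the bound $h^3\ln(k(S)+1)+h$ of \cite{DM3} with $h(h+1)/2$ in polynomial time, and with $h^{1+\tau}$ in quasi-polynomial time for any fixed $\tau>0$. These bounds are unconditional. If 3-SAT requires time $2^{n^{1-o(1)}}$, the exponents in the obtained trade-off are optimal. If, for some $q$, it cannot be solved in time $2^{O(n/(\log n)^q)}$, the polynomial time bound is optimal up to a factor polylogarithmic in $h$. We leave open whether depth $o(h^2)$ can be attained in polynomial time.

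\begin{thebibliography}{99}

\bibitem{ABK} Aaronson, S., Ben-David, S., Kothari, R.: Separations in query complexity using cheat sheets. In: STOC 2016, pp. 863--876 (2016)

\bibitem{Blanc} Blanc, G., Lange, J., Qiao, M., Tan, L.-Y.: Properly learning decision trees in almost polynomial time. J. ACM 69(6) (2022)

\bibitem{Blum} Blum, M., Impagliazzo, R.: Generic oracles and oracle classes. In: FOCS 1987, pp. 118--126 (1987)

\bibitem{Buhrman} Buhrman, H., de Wolf, R.: Complexity measures and decision tree complexity: a survey. Theor. Comput. Sci. 288, 21--43 (2002)

\bibitem{CHK} Cygan, M., Halld\'orsson, M.M., Kortsarz, G.: Tight bounds on subexponential time approximation of set cover and related problems. arXiv:2008.05374 (2020)

\bibitem{CKW} Cygan, M., Kowalik, \L., Wykurz, M.: Exponential-time approximation of weighted set cover. Inf. Process. Lett. 109, 957--961 (2009)

\bibitem{DHK} Deshpande, A., Hellerstein, L., Kletenik, D.: Approximation algorithms for stochastic Boolean function evaluation and stochastic submodular set cover. arXiv:1303.0726 (2013)

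\bibitem{Dinur} Dinur, I.: The PCP theorem by gap amplification. J. ACM 54(3) (2007)

\bibitem{Drucker} Drucker, A.: Multitask efficiencies in the decision tree model. arXiv:0808.2662 (2008)

\bibitem{DM1} Durdymyradov, K., Moshkov, M.: Bounds on depth of decision trees derived from decision rule systems. arXiv preprint (2023)

\bibitem{DM2} Durdymyradov, K., Moshkov, M.: Construction of decision trees and acyclic decision graphs from decision rule systems. arXiv preprint (2023)

\bibitem{DM3} Durdymyradov, K., Moshkov, M.: Greedy algorithm for inference of decision trees from decision rule systems. arXiv:2401.06793 (2024)

\bibitem{DM4} Durdymyradov, K., Moshkov, M.: Experimental study of algorithms for transforming decision rule systems into decision trees. SciTePress (2025)

\bibitem{Book} Durdymyradov, K., Moshkov, M., Ostonov, A.: Decision Trees Versus Systems of Decision Rules: A Rough Set Approach. Springer (2024)

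\bibitem{Golovin} Golovin, D., Krause, A.: Adaptive submodularity: theory and applications in active learning and stochastic optimization. J. Artif. Intell. Res. 42, 427--486 (2011)

\bibitem{GPW} G\"o\"os, M., Pitassi, T., Watson, T.: Deterministic communication vs.\ partition number. SIAM J. Comput. 47, 2435--2450 (2018)

\bibitem{Guillory} Guillory, A., Bilmes, J.: Interactive submodular set cover. In: ICML 2010 (2010)

\bibitem{Imam} Imam, I.F., Michalski, R.S.: Learning decision trees from decision rules: a method and initial results from a comparative study. J. Intell. Inf. Syst. 2, 279--304 (1993)

\bibitem{Kilian} Kilian, J.: A note on efficient zero-knowledge proofs and arguments. In: STOC 1992, pp. 723--732 (1992)

\bibitem{Loff} Loff, B., Milovanov, A.: The hardness of decision tree complexity. In: STACS 2025, LIPIcs 327, article 66 (2025)

\bibitem{Merkle} Merkle, R.C.: A certified digital signature. In: CRYPTO 1989, pp. 218--238 (1990)

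\bibitem{OpenAI} OpenAI: The Exponential Time Hypothesis is false. Preprint (October 2026), as cited in: Lin, B., Zheng, X.: Near-logarithmic inapproximability of parameterized set cover. arXiv:2609.19623

\bibitem{PY} Papadimitriou, C.H., Yannakakis, M.: Optimization, approximation, and complexity classes. J. Comput. Syst. Sci. 43, 425--440 (1991)

\bibitem{Quinlan} Quinlan, J.R.: Generating production rules from decision trees. In: IJCAI 1987, pp. 304--307 (1987)

\bibitem{Skowron} Skowron, P., Faliszewski, P.: Chamberlin--Courant rule with approval ballots: approximating the MaxCover problem with bounded frequencies in FPT time. J. Artif. Intell. Res. 60, 687--716 (2017)

\end{thebibliography}

\end{document}
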